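\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathcal{S}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Polylogarithmic bounds for the signature of well-conditioned symmetrized multilevel Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reversing the rows of a real $d$-level Toeplitz matrix $T$ of order $N=n_1\cdots n_d$ gives a symmetric matrix $YT$. For a fixed integrable generating function, its eigenvalues are known to have a symmetric asymptotic distribution, but the underlying low-rank splitting loses a number of eigenvalues of the surface order $N/n_i$. We show that, for fixed $d$ and bounded condition number, the numbers of positive and negative eigenvalues of $YT$ differ by at most a power of $\log N$. If $T$ also has a generating function bounded by a fixed multiple of $\|T\|$, the difference is $O(\log n_1\cdots\log n_d)$. This order is attained, with generating functions that depend on the sizes. Both bounds follow from a nonasymptotic comparison of the positive and negative parts of the spectrum, which requires neither invertibility nor continuity. For $d\ge2$ we also construct matrices with comparable sizes $n_i$ and polylogarithmic condition number for which the difference reaches the surface order.
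\end{abstract}

\begin{keyword}
multilevel Toeplitz matrices \sep Hankel matrices \sep inertia \sep Schatten classes
\MSC 15B05 \sep 15A18 \sep 47B35 \sep 65F08
\end{keyword}
\end{frontmatter}

\section{Introduction}

The singular values of a Toeplitz matrix $T_n[f]$ are asymptotically distributed as $|f|$, by the Szeg\H{o} and Avram--Parter theorems and their extensions \cite{GS}. When $T_n[f]$ is real, reversing its rows with the anti-identity $Y_n$ gives a symmetric Hankel matrix with the same singular values. Pestana and Wathen \cite{PW} used this fact to solve nonsymmetric Toeplitz systems by MINRES, and Pestana \cite{P} treated multilevel systems. The new spectral information carried by $Y_nT_n[f]$ lies in the signs of its eigenvalues.

Hon, Mursaleen, and Serra-Capizzano \cite{HMS} studied the signature $\sig=n^+-n^-$, where $n^\pm$ count the positive and negative eigenvalues. They proved that $\sig(Y_nT_n[f])=o(n)$ if $f\in L^1$ is nonzero almost everywhere, and that it is $O(1)$ for trigonometric polynomials. The distribution $\pm|f|$ was then established in \cite{FFHMS,MP1}, and for $d$ levels in \cite{FFS,MP2}. Finer results in one level, chiefly for real even $f$, are given in \cite{BEGMSV}. Two other results restrict the spectral asymmetry of one-level Hankel matrices. For self-adjoint Hankel operators, the multiplicities of the eigenvalues $\lambda$ and $-\lambda$ differ by at most one \cite{MPT}. A real positive semidefinite Hankel matrix of norm one has $O(\log n\log(1/\varepsilon))$ eigenvalues above $\varepsilon$ \cite{BT}.

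The method of \cite{HMS} cuts the index set in half and discards the diagonal blocks. With sizes $\n=(n_1,\dots,n_d)$ and order $N=n_1\cdots n_d$, these blocks can have rank of order $N/n_1$ even for a trigonometric polynomial \cite[Theorem 3.3]{FFS}. Errors of this surface order are typical of multilevel problems, and in circulant preconditioning they cannot be avoided \cite{ST}.

We show that the signature is far smaller. If $T=T_\n[f]$ is real, $\cond(T)\le\kappa$, and $\|f\|_\infty\le\beta\|T\|$, then
\begin{equation}\label{eq:intro}
|\sig(Y_\n T)|\le(2\beta)^{C\kappa^{d+1}}\prod_{i=1}^d\log(2n_i),
\end{equation}
where $C$ depends only on $d$. The function $f$ may be discontinuous and may depend on $\n$. With no assumption on a generating function, the bound is $(\log 8N)^{C\kappa^{d+1}}$. These estimates follow from Theorem \ref{thm:main}, which compares the numbers of positive and negative eigenvalues beyond every threshold and also covers singular matrices.

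Theorem \ref{thm:sharp} shows that both factors in \eqref{eq:intro} are needed. For every $\kappa>1$ and $\beta=3^d$, the product of logarithms is the exact order of the worst case as $\min_in_i\to\infty$. For $d\ge2$, a polylogarithmic condition number already permits a signature of surface order, so the exponent in \eqref{eq:intro} cannot be reduced to $\kappa^{o(1)}$.

In each of the $d$ directions there is an involution that anticommutes with $Y_\n T$ up to a boundary defect. Each defect can have numerical rank of surface order. Our main new estimate, proved with operator-valued $L^p$ norms, shows that a product containing all $d$ defects has numerical rank $O(\prod_i\log 2n_i)$, even with Toeplitz factors of bounded symbol between them. We then combine the involutions into one almost invertible operator. This second step is a quantitative use of ideas from operator $K$-theory: quasicentral approximate units \cite{Ar}, Kasparov's partitions of unity \cite{Hi}, and Clifford matrices as used in the spectral localizer \cite{LS}.

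\section{Preliminaries on Toeplitz matrices}

Put $[d]=\{1,\dots,d\}$ and $\ell(\n)=\prod_i\log(2n_i)$. Matrices are indexed by the box $Q_\n=\prod_i\{0,\dots,n_i-1\}$, with standard basis vectors $\delta_x$. A matrix is \emph{$d$-level Toeplitz} if it has the form $[a_{x-y}]$ and \emph{$d$-level Hankel} if it has the form $[h_{x+y}]$. We write $T_\n[f]$ when the $a_j$ are the Fourier coefficients of a function $f$ on $\T^d$, where $\T=\mathbb R/2\pi\mathbb Z$. Then $\|T_\n[f]\|\le\|f\|_\infty$ in the spectral norm.

The anti-identity $Y=Y_\n$ is given by $Y\delta_x=\delta_{\n-\mathbf 1-x}$. The map $T\mapsto YT$ is a bijection from Toeplitz onto Hankel matrices. For a self-adjoint $H$ of finite rank and $t\ge0$, we let $n^\pm(H,t)$ be the number of eigenvalues of $\pm H$ larger than $t$. Thus $\sig H=n^+(H,0)-n^-(H,0)$. The letter $C$ denotes constants that depend only on $d$ and on the number of factors in Theorem \ref{thm:main}.

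\begin{lemma}\label{lem:symbol}
Let $T=[a_{x-y}]$ be $d$-level Toeplitz and let $p_T(\theta)=\sum_{|j_i|<n_i}a_je^{\ii j\cdot\theta}$. Then $T=T_\n[p_T]$ and $\|p_T\|_\infty\le C\ell(\n)^2\|T\|$.
\end{lemma}

\begin{proof}
Let $U_\theta=\operatorname{diag}(e^{\ii x\cdot\theta})$, and first take $d=1$. The lower triangular part $T_+$ of $T$ is the integral of $U_\theta TU_\theta^*$ against a Dirichlet kernel, so $\|T_+\|\le C\log(2n)\|T\|$. As in Landau's classical argument, let $b$ contain the first $n$ Taylor coefficients of $(1-z)^{-1/2}$. Then $\|b\|^2\le C\log(2n)$ and $b^TYT_+b=\sum_{j=0}^{n-1}a_j$. Treating $T^T$ in the same way gives $|p_T(0)|\le C\log^2(2n)\|T\|$.

By the Hahn--Banach theorem, $p_T(0)=\tr(X_nT)$ for a matrix $X_n$, independent of $T$, of trace norm at most $C\log^2(2n)$. For general $d$ the same functional is represented by $X_{n_1}\otimes\dots\otimes X_{n_d}$, since Kronecker products span the $d$-level Toeplitz matrices. Finally, replace $T$ by $U_\theta TU_\theta^*$.
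\end{proof}

We shall work in $\mathcal H=L^2(\T^d)$. Let $P_i$ be the orthogonal projection onto the frequencies $0,\dots,n_i-1$ in the variable $\theta_i$, and let $P=P_1\cdots P_d$. Define
\[
(\mathcal Yu)(\theta)=e^{\ii(\n-\mathbf 1)\cdot\theta}u(-\theta),\qquad (J_iu)(\theta)=\sgn(\sin\theta_i)\,u(\theta).
\]
On the range of $P$, the operators $PfP$ and $\mathcal Y$ have matrices $T_\n[f]$ and $Y$. The $J_i$ are commuting self-adjoint unitaries. Each $J_i$ anticommutes with $\mathcal Y$, and it commutes with multiplication operators and with $P_j$ for $j\ne i$.

Let $\Sp_p$ be the space of operators from $\mathbb C^m$ to a separable Hilbert space, with the Schatten $p$-norm. We use the following known facts.

\begin{theorem}[{\cite[Chapters 2 and 5, Appendix D]{HNVW}}]\label{thm:known}
For a finite measure $\mu$, the spaces $L^p(\mu;\Sp_p)$, $1\le p\le2$, form a complex interpolation scale with equality of norms. For $1<p\le2$, the Riesz projection onto the nonnegative frequencies is bounded on $L^p(\T;\Sp_p)$ by a constant that depends only on $p$.
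\end{theorem}

\begin{definition}
Put $s_i(\theta)=\dist(\theta,\pi\mathbb Z)+1/n_i$. Let $U=(u_1,\dots,u_m)\in\mathcal H^m$ and $E\subseteq[d]$. Freezing the variables $\theta'=(\theta_j)_{j\notin E}$ gives an operator $U(\theta'):\mathbb C^m\to L^2(\T^E)$ with columns $u_l(\cdot,\theta')$. For $1\le p\le2$, set
\[
\|U\|_{E,p}^p=\int\|U(\theta')\|_{\Sp_p}^p\prod_{j\notin E}s_j(\theta_j)^{p/2-1}\,d\theta'.
\]
For a bounded operator $X$ on $\mathcal H$, acting on each column, and for $K\subseteq[d]$, set
\[
|X|_{K,p}=\sup_{m,\,E,\,U\ne0}\frac{\|XU\|_{E\cup K,p}}{\|U\|_{E,p}}.
\]
\end{definition}

For $E=[d]$, the norm $\|U\|_{E,p}$ is the Schatten norm of $U:\mathbb C^m\to\mathcal H$. For $p=2$ it is the Hilbert--Schmidt norm for every $E$, so $|X|_{K,2}=\|X\|$. By definition,
\begin{equation}\label{eq:mult}
|XX'|_{K\cup K',p}\le|X|_{K,p}\,|X'|_{K',p}.
\end{equation}
Moreover, $\|U\|_{E,p}$ is the norm of $(\prod_{j\notin E}s_j^{1/2})U$ in $L^p(\mu_E;\Sp_p)$, where $d\mu_E=\prod_{j\notin E}d\theta_j/s_j$. By Theorem \ref{thm:known}, $\log|X|_{K,p}$ is therefore a convex function of $1/p$.

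\begin{lemma}\label{lem:norms}
For $1\le p\le2$ we have $|f|_{\emptyset,p}\le\|f\|_\infty$ and $|\mathcal Y|_{\emptyset,p}=|J_i|_{\emptyset,p}=1$. Moreover,
\[
|P_i|_{\emptyset,4/3}\le C,\qquad \bigl|[P_i,J_i]\bigr|_{\{i\},4/3}\le C.
\]
\end{lemma}

\begin{proof}
Multiplication by $f$ multiplies $U(\theta')$ on the left by an operator of norm at most $\|f\|_\infty$. The operator $\mathcal Y$ replaces $U(\theta')$ by a unitary times $U(-\theta')$, and the weights are even. This proves the first assertions.

If $i\in E$, then $P_i$ and $W=[P_i,J_i]$ also act by left multiplication, with norms at most $1$ and $2$. So let $i\notin E$. We freeze the variables outside $E\cup\{i\}$, regard $U$ as an operator-valued function of $\theta=\theta_i$, and write $s=s_i$. The kernel of $P_i$ satisfies $|P_i(\theta,\phi)|\le\min(n_i,|\theta-\phi|^{-1})$, with distance measured on $\T$.

For $P_i$ we must bound $s^{-1/4}P_is^{1/4}$ on the unweighted space $L^{4/3}(\T;\Sp_{4/3})$. We follow Stein's treatment of power weights \cite{St}. The operator $P_i$ itself is bounded there, being a difference of two modulated Riesz projections. Since $s$ is $1$-Lipschitz, the kernel of $s^{-1/4}P_is^{1/4}-P_i$ is dominated by $h(s(\theta),s(\phi))$, where
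\[
h(x,y)=\frac{|(y/x)^{1/4}-1|}{|x-y|}.
\]
This kernel is homogeneous of degree $-1$, and $\int_0^\infty h(1,y)y^{-3/4}dy<\infty$. It is therefore bounded on $L^{4/3}(0,\infty)$ by Minkowski's inequality. The bound for $P_i$ follows because $s$ maps each quarter of the circle isometrically onto an interval.

The kernel $W(\theta,\phi)$ has modulus at most $2|P_i(\theta,\phi)|$, and it vanishes when $|\theta-\phi|<\dist(\phi,\pi\mathbb Z)$. Hence $\|W(\cdot,\phi)\|_{L^2}\le Cs(\phi)^{-1/2}$. As an operator into $L^2(\T)\otimes L^2(\T^E)$, we have $WU=\int W(\cdot,\phi)\otimes U(\phi)\,d\phi$, so
\[
\|WU\|_{\Sp_1}\le C\int\|U(\phi)\|_{\Sp_1}\,s(\phi)^{-1/2}\,d\phi.
\]
Thus $|W|_{\{i\},1}\le C$. Interpolating with $|W|_{\{i\},2}\le2$ completes the proof.
\end{proof}

By \eqref{eq:mult}, a product of these operators that contains all $d$ commutators has bounded norm $|\cdot|_{[d],4/3}$. Such an operator has few large singular values.

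\begin{lemma}\label{lem:count}
Let $1\le p<2$, $1/q=1/p-1/2$, and $|G|_{[d],p}\le1$. If $\eta>0$ and $\|Gv\|\ge\eta\|v\|$ on a subspace $\mathcal V\subseteq\mathcal H$, then $\dim\mathcal V\le C\eta^{-q}\ell(\n)$.
\end{lemma}

\begin{proof}
Let $U$ consist of $m$ orthonormal vectors of $\mathcal V$. H\"older's inequality gives
\[
\eta\,m^{1/p}\le\|GU\|_{[d],p}\le\|U\|_{\emptyset,p}\le\mu_\emptyset(\T^d)^{1/q}\,m^{1/2}.
\]
It remains to note that $\mu_\emptyset(\T^d)=\prod_i4\log(1+\pi n_i/2)\le C\ell(\n)$.
\end{proof}

\section{Preliminaries on matrix analysis}

The first two lemmas are used for the upper bound and the last two for the examples. In the first, the operators $\rho_i$ need not commute with one another.

\begin{lemma}\label{lem:clifford}
Let $H$ be self-adjoint of finite rank and let $\varepsilon>0$. Let $J_1,\dots,J_d$ be commuting self-adjoint unitaries, and let $\rho_1,\dots,\rho_d$ be bounded self-adjoint operators that commute with every $J_j$. Suppose that
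\begin{enumerate}
\item $\sum_i\langle\rho_iv,v\rangle\ge\frac12\|v\|^2$ on a closed subspace $\mathcal W$ of codimension $r$;
\item $\|J_i\rho_iH+HJ_i\rho_i\|\le\varepsilon/(4d^2)$ for every $i$.
\end{enumerate}
Then $n^\pm(H,t+\varepsilon)\le n^\mp(H,t)+r$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Take pairwise anticommuting Hermitian unitary matrices $\Gamma_1,\dots,\Gamma_d$, say of order $g$. Put
\[
F=\sum_i\Gamma_i\otimes J_i\rho_i,\qquad F_0=\sum_i\Gamma_i\otimes J_i,\qquad \widehat H=I\otimes H.
\]
Then $F_0^2=dI$ and $FF_0+F_0F=2I\otimes\sum_i\rho_i$. For $v\in\mathbb C^g\otimes\mathcal W$ we obtain $\operatorname{Re}\langle Fv,F_0v\rangle\ge\frac12\|v\|^2$, and hence $\|Fv\|\ge\|v\|/(2\sqrt d)$.

Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $\widehat H$ for $(t+\varepsilon,\infty)$ and $(-\infty,-t)$. The operator $X=(I-\Pi_-)F\Pi_+$ satisfies
\[
(\widehat H+t)X+X(\widehat H-t)=Z,\qquad Z=(I-\Pi_-)(\widehat HF+F\widehat H)\Pi_+ .
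\]
Here $\widehat H+t\ge0$ on the range of $I-\Pi_-$, and $\widehat H-t\ge\varepsilon$ on the range of $\Pi_+$. Therefore $X=\int_0^\infty e^{-u(\widehat H+t)}Ze^{-u(\widehat H-t)}du$, and
\[
\|X\|\le\|Z\|/\varepsilon\le1/(4d)<1/(2\sqrt d).
\]
So $\Pi_-F$ is injective on the intersection of $\mathbb C^g\otimes\mathcal W$ with the range of $\Pi_+$. This gives $g\,n^+(H,t+\varepsilon)-gr\le g\,n^-(H,t)$. For the other inequality, replace $H$ by $-H$.
\end{proof}

\begin{lemma}\label{lem:similar}
Let $H$ and $L\ge I$ be bounded and self-adjoint, with $\pm\ii[H,L]\le\gamma L$. Then
\[
\|L^{1/2}HL^{-1/2}-H\|\le C\gamma\log(2+\log\|L\|).
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the map $X\mapsto\frac12[\log L,X]$. Then $\|\Delta\|\le\log\|L\|$, and $e^{\ii u\Delta}$ is an isometry for real $u$, so $\Delta$ has real spectrum. We have
\[
L^{1/2}HL^{-1/2}-H=(e^\Delta-1)H=(1+\tanh(\Delta/2))\sinh(\Delta)H,
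\]
and $2\sinh(\Delta)H=L^{-1/2}[L,H]L^{-1/2}$ has norm at most $\gamma$. The claim now follows from
\[
\tanh(\Delta/2)=2\int_0^\infty\frac{\sin(u\Delta)}{\sinh(\pi u)}\,du,\qquad\|\sin(u\Delta)\|\le\min(1,u\|\Delta\|).\qedhere
\]
\end{proof}

A matrix depending on an integer $\nu\ge3$ is called \emph{tame} if its norm is at most $(\log\nu)^C$. It is called \emph{regular} if it is tame and has a tame inverse. Block elimination shows the following. If a tame real symmetric matrix has a regular principal block with a regular Schur complement, then it is regular, and its signature is the sum of their signatures.

\begin{lemma}\label{lem:elim}
Let $A$ and $G$ be real symmetric. Suppose that $A$ is tame, that its compression $A_0$ to $\ker G$ is regular, and that the nonzero eigenvalues of $G$ have moduli in $[1/C,C]$. If $\Lambda$ is a sufficiently high fixed power of $\log\nu$, then $A+\Lambda G$ is regular and has signature $\sig A_0+\sig G$.
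\end{lemma}

\begin{proof}
For such $\Lambda$, the compression of $A+\Lambda G$ to the range of $G$ has signature $\sig G$ and an inverse of norm at most $2C/\Lambda$. Its Schur complement differs from $A_0$ by at most $2C\|A\|^2/\Lambda$ in norm, which is less than $1/(2\|A_0^{-1}\|)$.
\end{proof}

The Cauchy--Toeplitz matrices below were studied by Tyrtyshnikov \cite{Ty}. We include the estimates that we need.

\begin{lemma}\label{lem:cauchy}
Let $W_m=[1/(j-i+\frac12)]_{i,j=0}^{m-1}$. Then $\|W_m^{\pm1}\|\le C\log(2m)$, and the corner entry $c_m=(W_m^{-1})_{m-1,0}$ lies in $[1/C,C]$.
\end{lemma}

\begin{proof}
The inversion formula for Cauchy matrices gives
\[
(W_m^{-1})_{ij}=\frac{u_iu_{m-1-j}}{i-j+\frac12},\qquad
u_i=\frac12\prod_{l=1}^{i}\Bigl(1+\frac1{2l}\Bigr)\prod_{l=1}^{m-1-i}\Bigl(1-\frac1{2l}\Bigr)\asymp\sqrt{\frac{i+1}{m-i}}.
\]
This proves the claim on $c_m$. With $h=|i-j|+1$, it also gives
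\[
|(W_m^{-1})_{ij}|\le C\Bigl(\frac1h+\frac1{\sqrt{h(j+1)}}+\frac1{\sqrt{h(m-i)}}+\frac1{\sqrt{(j+1)(m-i)}}\Bigr).
\]
The matrices $[1/h]$ and $W_m$ have absolute row and column sums $O(\log2m)$. The other three terms have Frobenius norm $O(\log2m)$.
\end{proof}

\section{Main results}

Theorem \ref{thm:main} compares the two halves of the spectrum, and Corollary \ref{cor:inertia} gives the resulting bounds on the signature. The principal case is $k=1$. We allow several factors in order to include preconditioned matrices.

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_k\in L^\infty(\T^d)$ satisfy $\prod_j\|f_j\|_\infty\le\beta$, where $\beta\ge1$. Suppose that
\[
H=Y_\n T_\n[f_1]\cdots T_\n[f_k]
\]
is Hermitian and $\|H\|\le1$. Then, for all $0<\varepsilon\le1$ and $t\ge0$,
\begin{equation}\label{eq:main}
n^\pm(H,t+\varepsilon)\le n^\mp(H,t)+r,
\end{equation}
with $r=(2\beta)^{C\varepsilon^{-d-1}}\prod_{i=1}^d\log(2n_i)$. The constant $C$ depends only on $d$ and $k$.
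\end{theorem}

\begin{proof}
We identify $H$ with the operator $\mathcal YPf_1P\cdots f_kP$ on $\mathcal H$. This adds only zero eigenvalues. We shall construct operators $\rho_i$ to which Lemma \ref{lem:clifford} applies.

\medskip\noindent{\bf The defects}\\
Put $A_i=J_iH+HJ_i=\mathcal Y[Pf_1P\cdots f_kP,J_i]$. This is a sum of $k+1$ products, in each of which one factor $P$ is replaced by $[P_i,J_i]\prod_{j\ne i}P_j$. By Lemma \ref{lem:norms} and \eqref{eq:mult}, both $|H|_{\emptyset,4/3}$ and $|A_i|_{\{i\},4/3}$ are at most $C\beta$. Also $\|H\|\le1$ and $\|A_i\|\le2$.

Fix $q=4\log(e\beta)$ and $1/p=1/2+1/q$, and omit $p$ from the notation. Since $\beta^{4/q}\le e$, interpolation gives
\[
|H|_\emptyset\le b,\qquad|A_i|_{\{i\}}\le b,
\]
with $b\ge2$ depending only on $d$ and $k$.

Let $\mathcal E(X)$ be the average of $JXJ$ over the $2^d$ elements $J$ of the group generated by the $J_j$. It commutes with every $J_j$, and $X\le2^d\mathcal E(X)$ when $X\ge0$. Define
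\[
\Phi(X)=\frac{\mathcal E(HXH)}{2b^2},\qquad M_i=\frac1{4b^2}\sum_{l=0}^\infty\Phi^l\bigl(\mathcal E(A_i^2)\bigr).
\]
The map $\Phi$ preserves positivity and contracts both $\|\cdot\|$ and $|\cdot|_{\{i\}}$ by a factor $1/2$. Hence $M_i$ commutes with every $J_j$, and $\Phi(M_i)\le M_i$. It follows that
\begin{equation}\label{eq:M}
0\le M_i\le\tfrac12I,\qquad|M_i|_{\{i\}}\le\tfrac12,\qquad A_i^2\le CM_i,\qquad HM_iH\le CM_i.
\end{equation}

\medskip\noindent{\bf The partition of unity}\\
Let $0<\alpha\le1/4$, to be chosen at the end. Starting from $\eta_0=1$, put
\[
\tau_i=\frac12\Bigl(\frac{\eta_{i-1}^2}{8d}\Bigr)^{1/\alpha},\qquad\eta_i=\Bigl(\frac{\eta_{i-1}\tau_i}2\Bigr)^2\qquad(i=1,\dots,d),
\]
and let $\eta=\eta_d$. Then $\eta\le\tau_i\le1/2$ for all $i$, and $\log(1/\eta)\le C\alpha^{-d}$. Define
\[
L_i=(M_i+\eta I)^{-\alpha},\qquad L=\sum_iL_i,\qquad\rho_i=L^{-1/2}(L_i-I)L^{-1/2}.
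\]
All these operators commute with every $J_j$. We have $L_i\ge I$, $0\le\rho_i\le I$, and $\sum_i\rho_i=I-dL^{-1}$. Let $\mathcal V$ be the spectral subspace of $L$ for $[d,2d]$. The first hypothesis of Lemma \ref{lem:clifford} holds on $\mathcal V^\perp$.

\medskip\noindent{\bf The dimension of $\mathcal V$}\\
Let $G_0=I$ and $G_i=G_{i-1}M_i^2G_{i-1}$. Then $0\le G_i\le I$, and $|G_d|_{[d]}\le1$ by \eqref{eq:mult} and \eqref{eq:M}. We claim that $\langle G_iv,v\rangle\ge\eta_i$ for every unit vector $v\in\mathcal V$.

This is clear for $i=0$. Assume it for $i-1$, and let $\Pi$ be the spectral projection of $M_i$ for $[0,\tau_i)$. On its range, $L_i\ge(2\tau_i)^{-\alpha}=8d/\eta_{i-1}^2$. Since $\langle L_iv,v\rangle\le2d$, we get $\|\Pi v\|\le\eta_{i-1}/2$. Also $(I-\Pi)v=M_iw$ for some $w$ with $\|w\|\le1/\tau_i$. Therefore
\[
\eta_{i-1}\le\langle G_{i-1}v,\Pi v+M_iw\rangle\le\frac{\eta_{i-1}}2+\frac{\|M_iG_{i-1}v\|}{\tau_i}.
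\]
Thus $\langle G_iv,v\rangle=\|M_iG_{i-1}v\|^2\ge\eta_i$, as claimed. Lemma \ref{lem:count}, applied to $G_d$, gives
\begin{equation}\label{eq:dim}
\dim\mathcal V\le C\eta^{-q}\ell(\n)\le(2\beta)^{C\alpha^{-d}}\ell(\n).
\end{equation}

\medskip\noindent{\bf The anticommutators}\\
Fix $i$ and write $M=M_i+\eta I$. By \eqref{eq:M} and $H^2\le I$, we have $HMH\le CM$. Expanding $(H\pm\ii I)M(H\mp\ii I)\ge0$ gives $\pm\ii[H,M]\le CM$. Gronwall's inequality, applied to quadratic forms, now yields
\[
e^{-C|u|}M\le e^{\ii uH}Me^{-\ii uH}\le e^{C|u|}M\qquad(u\in\mathbb R).
\]
The function $x^{-\alpha}$ is operator decreasing. Hence the same inequalities hold for $L_i$, with $C\alpha$ in place of $C$. Letting $u\to0$ and then summing over $i$, we obtain
\begin{equation}\label{eq:comm}
\pm\ii[H,L_i]\le C\alpha L_i\le C\alpha L,\qquad\pm\ii[H,L]\le C\alpha L.
\end{equation}
Since $A_i^2\le CM$ and $x^{-\alpha}-1\le\alpha x^{-1/4}\log(1/x)$ on $(0,1]$, we also have
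\begin{equation}\label{eq:kill}
\|(L_i-I)A_i\|^2\le C\sup_{0<x\le1}x(x^{-\alpha}-1)^2\le C\alpha^2.
\end{equation}

Put $\widetilde H=L^{1/2}HL^{-1/2}$. A direct computation gives
\[
J_i\rho_i\widetilde H+\widetilde H^*J_i\rho_i=L^{-1/2}(L_i-I)A_iL^{-1/2}+L^{-1/2}[H,L_i]L^{-1/2}J_i.
\]
By \eqref{eq:comm} and \eqref{eq:kill}, this operator has norm at most $C\alpha$. As $\log\|L\|\le C\alpha^{-d}$, Lemma \ref{lem:similar} gives $\|\widetilde H-H\|\le C\alpha\log(1/\alpha)$. Consequently
\[
\|J_i\rho_iH+HJ_i\rho_i\|\le C\alpha\log(1/\alpha)\le C\alpha^{d/(d+1)}.
\]
Choose $\alpha=c\,\varepsilon^{(d+1)/d}$, with $c=c(d,k)>0$ so small that this bound is at most $\varepsilon/(4d^2)$. Lemma \ref{lem:clifford} and \eqref{eq:dim} now prove the theorem.
\end{proof}

Taking $t=0$ gives a nonasymptotic multilevel form, for bounded generating functions, of the inertia theorem of \cite{HMS}:
\begin{equation}\label{eq:small}
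|\sig H|\le\#\{j:0<\sigma_j(H)\le\varepsilon\}+(2\beta)^{C\varepsilon^{-d-1}}\ell(\n).
\end{equation}

\begin{corollary}\label{cor:inertia}
Let $T$ be a real invertible $d$-level Toeplitz matrix with $\cond(T)=\|T\|\|T^{-1}\|\le\kappa$.
\begin{enumerate}
\item If $T=T_\n[f]$ and $\|f\|_\infty\le\beta\|T\|$, then $|\sig(YT)|\le(2\beta)^{C\kappa^{d+1}}\ell(\n)$.
\item In all cases, $|\sig(YT)|\le(\log8N)^{C\kappa^{d+1}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Normalize $\|T\|=1$ and use \eqref{eq:small} with $\varepsilon=1/(2\kappa)$. For the second statement take $f=p_T$ from Lemma \ref{lem:symbol}.
\end{proof}

\begin{remark}
Let $\mathcal C$ be a real symmetric positive definite multilevel circulant preconditioner for a real $T$, scaled so that $\|T\|\|\mathcal C^{-1}\|\le1$. The matrix $B=\mathcal C^{-1/2}$ is Toeplitz and commutes with $Y$, so $\mathcal C^{-1}YT$ is similar to the symmetric matrix $YBTB$. By Lemma \ref{lem:symbol} and Theorem \ref{thm:main} with $k=3$, its eigenvalues satisfy \eqref{eq:main} with $r=(\log8N)^{C\varepsilon^{-d-1}}$. This holds however many outliers the preconditioner leaves.
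\end{remark}

For a fixed continuous generating function the logarithms disappear, and the argument is much simpler. We record this case for comparison.

\begin{proposition}\label{prop:cont}
Let $f\in C(\T^d)$ have real Fourier coefficients, and let $H=Y_\n T_\n[f]$.
\begin{enumerate}
\item For every $\varepsilon>0$, \eqref{eq:main} holds with an $r$ that is independent of $\n$ and $t$.
\item For every $\sigma>0$ there is an $n_0$ with the following property. If $\min_in_i\ge n_0$ and $\sigma_{\min}(T_\n[f])\ge\sigma$, then $\sig H=0$ for even $N$ and $\sig H=\sgn f(0)$ for odd $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $T=T_\n[f]$. Let $\chi_i$ be the diagonal matrix with entries $\tanh((x_i-\frac{n_i-1}2)/R)$. Factor it as $J_i\rho_i$, where now $\rho_i=|\chi_i|$ and $J_i$ is diagonal with entries $\pm1$. Then $\chi_iH+H\chi_i=Y[T,\chi_i]$. This tends to zero as $R\to\infty$, uniformly in $\n$, by approximation of $f$ with trigonometric polynomials. Also $\sum_i\rho_i\ge1/2$ outside a set of at most $(2R+1)^d$ indices. Lemma \ref{lem:clifford} gives the first statement.

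For the second, test $T$ on the vectors $(e^{-\ii x\cdot\theta})_x$. By Fej\'er's theorem, the hypothesis fails for large $\min_in_i$ unless $|f|\ge\sigma$. Replacing $f$ by a nearby trigonometric polynomial and $\sigma$ by $\sigma/2$ changes neither $\sig H$ nor $\sgn f(0)$. We have $\sig H=\tr(YU)$ with $U=T(T^TT)^{-1/2}$.

As in \cite{DMS}, approximate $x^{-1/2}$ on $[\sigma^2,\|f\|_\infty^2]$ by polynomials at a geometric rate. This shows that $U_{xy}$ decays exponentially in $|x-y|$, uniformly in $\n$. It also shows that, far from the boundary of $Q_\n$, the entry $U_{xy}$ approaches the Fourier coefficient $u_{x-y}$ of $f/|f|$. Hence, as $\min_in_i\to\infty$,
\[
\sig H+o(1)=\sum_{j\equiv\n-\mathbf 1\ (\mathrm{mod}\ 2)}u_j=2^{-d}\sum_{\theta\in\{0,\pi\}^d}e^{\ii(\n-\mathbf 1)\cdot\theta}\sgn f(\theta).
\]
The right-hand side is an average of $2^d$ signs, one of which is $\sgn f(0)$. Since $\sig H$ is an integer with the parity of $N$, the statement follows.
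\end{proof}

\section{Extremal examples}

We now show that Corollary \ref{cor:inertia}(1) has the correct order in $\n$, and that for $d\ge2$ its rapid growth in $\kappa$ is unavoidable.

\begin{theorem}\label{thm:sharp}
The following statements hold.
\begin{enumerate}
\item Let $d\ge1$ and $\kappa>1$. There are $c>0$ and $n_0$ such that, whenever $\min_in_i\ge n_0$, some $f$ with real Fourier coefficients, depending on $\n$, satisfies
\[
\cond(T_\n[f])\le\kappa,\qquad\|f\|_\infty\le3^d\|T_\n[f]\|,\qquad\sig(YT_\n[f])\ge c\,\ell(\n).
\]
\item Let $d\ge2$. For every integer $\nu\ge3$ there is a real $d$-level Toeplitz matrix $T$, with sizes $\nu\le n_i\le C\nu$, such that
\[
\cond(T)\le(\log\nu)^C,\qquad|\sig(YT)|\ge\nu^{d-1}-C.
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Proof of the first part}\\
Norms, condition numbers and signatures are multiplicative under Kronecker products, so it suffices to treat $d=1$. Fix $0<\omega\le1/7$ with $(1+2\omega)/(1-2\omega)\le\kappa$. Choose $\lambda>0$ such that $2\sum_{l\ge1}1/\cosh(l\lambda)\le\omega$.

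For $1\le j\le m=\lfloor(\log n)/(4\lambda)\rfloor$, put
\[
x_j=\tanh(j\lambda),\qquad g_j=(1-x_j^2)^{1/2}(1,x_j,x_j^2,\dots)^T\in\ell^2.
\]
Then $\langle g_j,g_l\rangle=1/\cosh((j-l)\lambda)$, so the Gram matrix has its spectrum in $[1-\omega,1+\omega]$. Similar nearly orthogonal vectors are used in \cite{KMS}. Let $P$ be the truncation to the first $n$ coordinates. Since $x_j\le1-n^{-1/2}$, we have $\|g_j-Pg_j\|\le e^{-\sqrt n}$.

Let $\mathcal K$ be the span of the $Pg_j$. The Hankel matrix $H_1=\sum_j(Pg_j)(Pg_j)^T$ vanishes on $\mathcal K^\perp$, and on $\mathcal K$ its $m$ eigenvalues lie in $[1-\omega-o(1),1+\omega]$. Nehari's theorem \cite{Ne} states that the entries of a bounded infinite Hankel matrix are Fourier coefficients of a function whose supremum norm equals the norm of the matrix. Applied to $\sum_jg_jg_j^T$, it gives $H_1=YT_n[g]$ with $\|g\|_\infty\le1+\omega$. Averaging $g(\theta)$ and $\overline{g(-\theta)}$ makes all its coefficients real.

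To fill the kernel of $H_1$, let $z=e^{\ii\theta}$, $w(z)=\prod_j(z-x_j)$, and
\[
B(z)=\prod_j\frac{z-x_j}{1-x_jz}=\frac{w}{z^m\overline w},\qquad H_0=T_n[B]Y=YT_n[\overline B].
\]
Multiplication by $B$ is a lower triangular isometry of $\ell^2$. The orthogonal complement of its range is spanned by the $g_j$. If $\Pi$ is the orthogonal projection onto this span, then
\[
H_0^2=T_n[B]T_n[B]^T=I-P\Pi P.
\]
Thus $\mathcal K$ reduces $H_0$. On $\mathcal K$ the norm of $H_0$ is $o(1)$, and on $\mathcal K^\perp$ we have $H_0^2=I$.

The real vectors in $\mathcal K^\perp$ are the coefficient vectors of the real polynomials $v=wu$ with $\deg u<n-m$. For these,
\[
v^TH_0v=\frac1{2\pi}\int Bz^{n-1}\overline v^{\,2}d\theta=\frac1{2\pi}\int|w|^2z^{n-m-1}\overline u^{\,2}d\theta=u^TT_{n-m}[|w|^2]Y_{n-m}u.
\]
The matrix $T_{n-m}[|w|^2]$ is positive definite and commutes with $Y_{n-m}$, so this form has signature $0$ or $1$.

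Take $f=\overline B+g$. For large $n$, the matrix $YT_n[f]=H_0+H_1$ has signature at least $m$ and singular values in $[1-2\omega,1+2\omega]$. Finally, $\|f\|_\infty\le2+\omega\le3(1-2\omega)$. \qed

\medskip\noindent{\bf Proof of the second part}\\
We first find a product of Hankel matrices and their inverses that is positive definite on one face of a cube. We then realize this product as a Schur complement in a single $d$-level Hankel matrix.

\smallskip\emph{Step 1: a closed path through the faces.}
Let $m=\nu-1$, work on $\{0,\dots,m\}^d$, and let $e_i$ be the coordinate vectors. Let $S_i$ be the Toeplitz matrix of translation by $me_i$. It carries the face $x_i=0$ to the face $x_i=m$ and annihilates all other basis vectors.

For $v=e_1\pm e_i$ with $i\ge2$, let $W(v)$ be the Toeplitz matrix with $a_{lv}=1/(\frac12-l)$ for $l\in\mathbb Z$ and all other coefficients zero. It is a direct sum of the matrices of Lemma \ref{lem:cauchy}, one for each lattice segment parallel to $v$, so it is regular. Put
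\[
V_i=S_1^T\,W(e_1+e_i)^{-1}\,S_i^TS_i\,W(e_1-e_i)^{-1}.
\]
Apply $V_i$ to $\delta_x$ with $(x_1,x_i)=(0,j)$. The factors $S_i^TS_i$ and $S_1^T$ retain only the last point of each segment. The pair $(x_1,x_i)$ therefore follows the path
\[
(0,j)\to(j,0)\to(m,m-j)\to(0,m-j),
\]
with total coefficient $c_{j+1}c_{m-j+1}\in[1/C,C]$. Consequently
\[
X=YS_1V_2\cdots V_dS_1^TS_1
\]
is diagonal, with entries in $[1/C,C]$ on the face $x_1=0$ and zero elsewhere.

Let $H_0$ be the Hankel matrix of the reflection $x\mapsto(m+1,m,\dots,m)-x$. It vanishes on that face, and on the remaining points it is an involution with at most one fixed point. Thus $H_0\pm2X$ is regular, and $|\sig(H_0\pm2X)|\ge\nu^{d-1}-1$.

\smallskip\emph{Step 2: a block matrix.}
Inserting identity matrices, write $X=YT_1T_2^{-1}T_3\cdots T_{2k}^{-1}T_{2k+1}$. Here $k$ depends only on $d$, the $T_j$ are tame Toeplitz matrices, and those with even index are regular. With $H_j=YT_j$, this reads
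\[
X=H_1H_2^{-1}H_3\cdots H_{2k}^{-1}H_{2k+1}.
\]
Form a symmetric block matrix $\mathbb H$ with block indices $0,\dots,2k$, taken modulo $2k+1$. Its nonzero blocks are
\[
\mathbb H_{00}=H_0,\qquad\mathbb H_{j-1,j}=\mathbb H_{j,j-1}=H_j\quad(1\le j\le2k+1).
\]
Let $\mathbb M$ be its principal submatrix on the block indices $1,\dots,2k$. Forward and backward substitution show that $\mathbb M$ is regular, that the diagonal blocks of $\mathbb M^{-1}$ vanish, and that
\[
(\mathbb M^{-1})_{1,2k}=(-1)^{k-1}H_2^{-1}H_3\cdots H_{2k}^{-1}.
\]
Changing the sign of every second block coordinate turns $\mathbb M$ into $-\mathbb M$, so $\sig\mathbb M=0$. The Schur complement of $\mathbb M$ is $H_0+2(-1)^kX$. Hence $\mathbb H$ is regular and $|\sig\mathbb H|\ge\nu^{d-1}-1$.

\smallskip\emph{Step 3: additional levels of size two.}
Let $\epsilon_0,\dots,\epsilon_{2k}$ be the coordinate vectors in $\{0,1\}^{2k+1}$. Define a block matrix $A$ indexed by this set: its $(\xi,\xi')$ block is $\mathbb H_{ab}$ if $\xi+\xi'=\epsilon_a+\epsilon_b$, and zero otherwise. This is well defined because $\mathbb H_{ab}=\mathbb H_{ba}$. Let $G$ be block diagonal, with zero blocks at the $\epsilon_a$ and the block $Y$ elsewhere.

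Both matrices are $(d+2k+1)$-level Hankel. For $G$, this holds because $\xi'+\xi''=2\xi$ forces $\xi'=\xi''=\xi$. The compression of $A$ to $\ker G$ is $\mathbb H$, and $|\sig G|\le C$. Lemma \ref{lem:elim} gives a regular Hankel matrix of signature $\sig\mathbb H+O(1)$.

\smallskip\emph{Step 4: removal of a level of size two.}
Write a regular Hankel matrix whose last level has size two as
\[
\begin{bmatrix}B_0&B_1\\B_1&B_2\end{bmatrix},
\]
where the $B_j$ are Hankel on a box $Q$ with at least two levels. Triple the first two sides $n_1,n_2$ of $Q$. The new box consists of nine translates $Q_\xi=Q+(\xi_1n_1,\xi_2n_2,0,\dots,0)$, $\xi\in\{0,1,2\}^2$.

The three sumsets $Q_{(0,2)}+Q_{(0,2)}$, $Q_{(0,2)}+Q_{(2,0)}$ and $Q_{(2,0)}+Q_{(2,0)}$ are disjoint translates of $Q+Q$. Place the defining arrays of $B_0,B_1,B_2$ on them, and put zeros elsewhere. This defines a Hankel matrix $A$ on the new box whose compression to $Q_{(0,2)}\cup Q_{(2,0)}$ is the given matrix. It is tame, since $\|A\|\le\sum_j\|p_{YB_j}\|_\infty$ and Lemma \ref{lem:symbol} applies.

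Let $G_0$ be the $9\times9$ matrix whose $(\xi,\xi')$ entry is $1$ if $\xi+\xi'\in\{(1,1),(3,3),(4,4)\}$ and $0$ otherwise. Its rows $(0,2)$ and $(2,0)$ vanish. It exchanges $(0,1)$ with $(1,0)$, and $(1,2)$ with $(2,1)$. On $(0,0),(1,1),(2,2)$ it acts as the invertible matrix
\[
\begin{bmatrix}0&1&0\\1&0&1\\0&1&1\end{bmatrix}.
\]
Put $G=G_0\otimes Y$, where $Y$ is the anti-identity of $Q$. This matrix is Hankel on the new box, because $n_i-1$ is the only integer in $[0,2n_i-2]$ congruent to $-1$ modulo $n_i$. Its kernel is the coordinate subspace of $Q_{(0,2)}\cup Q_{(2,0)}$, and $|\sig G|\le7$.

By Lemma \ref{lem:elim}, $A+\Lambda G$ is a regular Hankel matrix with one level fewer, and the signature has changed by at most $7$. After $2k+1$ such steps, $d$ levels remain, with sizes between $\nu$ and $3^{2k+1}\nu$. Reversing the rows gives $T$. \qed

\medskip
By the second part and Lemma \ref{lem:symbol}, for $d\ge2$ the exponent $C\kappa^{d+1}$ cannot be replaced by $\kappa^{o(1)}$ in either statement of Corollary \ref{cor:inertia}.

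\section{Conclusions}

We have found three regimes for the signature of a symmetrized real $d$-level Toeplitz matrix. For a fixed continuous generating function with uniformly bounded inverses, it is eventually $0$ or $\pm1$. For bounded generating functions with bounded inverses, its largest order is $\log n_1\cdots\log n_d$. For $d\ge2$ and polylogarithmic condition number, it can reach the surface order.

Several questions remain open. Our constants are large, and we have not determined the best power of $\kappa$ in the exponent. The examples of logarithmic growth use generating functions that depend on $\n$, and we do not know the largest growth for a single bounded function. Finally, for $d\ge2$ we have not shown that a bounded condition number alone gives the order $\prod_i\log n_i$; in that setting Corollary \ref{cor:inertia} gives a power of $\log N$ that depends on $\kappa$.

\end{document}
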